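# Balanced Stopping: Approximation Algorithms for Stochastic Cut Problems with Any Number of Stages

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-stage stochastic optimization, a solution is bought piece by piece while information about the clients accumulates and prices change. The known general conversions from deterministic to stochastic approximation algorithms lose a factor that grows with the number of stages.

We remove this loss for cut problems in undirected graphs, under the assumption that at any moment all edge prices are inflated by the same factor. Given an explicit scenario tree of arbitrary depth, our randomized polynomial-time algorithms achieve

- a constant ratio for MINIMUM CUT, where a random set of terminals must be separated from a root;
- a constant ratio for MULTICUT on trees, and ratio $O(\log n)$ for MULTICUT on general $n$-vertex graphs.

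The constants are absolute, and the clients may be arbitrarily correlated. The same ratios hold, up to an absolute constant, when the scenario tree is accessible only by conditional sampling. In that case the running time is polynomial in the input size and the maximum inflation for each fixed number of stages.

The main tool is a randomized choice of stopping times on a weighted tree whose Lipschitz constant does not depend on the tree.

**Keywords:** stochastic optimization, multi-stage recourse, minimum cut, multicut, online rounding

## 1. INTRODUCTION

A planner who must protect a network seldom learns the threat all at once. Forecasts improve over many days, and the price of acting rises as they do. Gupta, Pál, Ravi and Sinha [10] studied the case of two days, with every price on the second day multiplied by one factor $\sigma$. Their boosted sampling method shows that, for several classical problems, uncertainty costs only a constant factor in the approximation ratio. We ask whether this remains true when there are many days.

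Consider STOCHASTIC MINIMUM CUT. We are given an undirected graph with edge costs and a root $r$. Information arrives in $k$ stages, and in each stage we may delete edges at the current price. In the end a set of terminals is revealed, and the deleted edges must separate it from $r$. A good plan may delete a few heavy edges early and finish the cut in different ways in different futures. One terminal may then be separated by edges from all $k$ stages, each of them shared with a different collection of futures.

The usual way to round a multi-stage linear program assigns each client to a stage that supplies a $1/k$ fraction of its service [17]. This loses a factor of $k$. Swamy and Shmoys [16] asked whether the dependence on $k$ can be removed.

**Our Results.** We remove it for undirected cut problems, in the multi-stage version of the model of [10].

**Informal Main Result 1.1** *If all edges share one inflation factor at each moment, then on explicit scenario trees of any depth, MINIMUM CUT and MULTICUT on trees have $O(1)$-approximations, and MULTICUT has an $O(\log n)$-approximation.*

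The formal statements are Theorems 4.1 and 5.1. Theorem 6.1 extends them to sampling access for fixed $k$.

| Problem | One stage | $k$ stages, earlier | $k$ stages, here |
|---|---|---|---|
| Minimum Cut | 1 | $4$ for $k=2$ [8]; $O(\log n\cdot\min\{k,\log n\})^\dagger$ | $O(1)$ |
| Multicut on trees | 2 [7] | $2k+\varepsilon$ [17]; $O(\log n)$ [2] | $O(1)$ |
| Multicut | $O(\log n)$ [6] | $O(\log n\cdot\min\{k,\log n\})^\dagger$ | $O(\log n)$ |

**Figure 1.1:** *Our ratios and the best earlier ones known to us. Entries marked † follow by combining the second row with [14].*

For MINIMUM CUT we decide, for each *vertex*, when it is cut off from the root. The algorithm has three steps.

1. *Linearize:* Solve a linear program that gives each vertex a fractional stopping time. An edge pays the weighted $\ell_1$ distance between the stopping times of its ends.
2. *Balance:* Wherever the expected cost of waiting exceeds twice the cost of stopping, spend the excess on stopping earlier.
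3. *Stop:* Round all the stopping times with the same random numbers.

The first step is not a relaxation in the usual sense, since it forbids assembling a cut across stages. We show that it loses at most a factor of 8. For MULTICUT, the same balancing step is applied to a tree of edges instead of the tree of scenarios.

Our results concern undirected cuts only; we do not obtain a theorem for all the sub-additive problems of [10]. The constants are large, and we have not tried to optimize them.

**Related Work.** Boosted sampling extends to $k$ stages with a ratio linear in $k$ for STEINER TREE, and exponential in $k$ in general [11, 12]. Swamy and Shmoys [17] solve multi-stage covering programs from samples and round them with a loss of $k$. Byrka and Srinivasan [2] removed this loss for vertex cover and general set cover. Their ratios are the maximum frequency of an element and the logarithm of the number of elements, and neither is constant for MULTICUT on trees. The papers [2, 17] allow different elements to inflate differently, which we do not.

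Two-stage cut problems were introduced by Dhamdhere et al. [5]. Golovin et al. [8] gave a 4-approximation for two-stage STOCHASTIC MINIMUM CUT. These works restrict the first stage to buy a complete cut, and our linearization can be seen as a multi-stage form of that idea. Gupta, Nagarajan and Vazirani [9] study a worst-case multi-stage model.

Several ingredients below have earlier sources.

- Rounding labels with shared randomness follows Kleinberg and Tardos [13], and conditional stopping probabilities are used in [2].
- The balancing step is stable because it is monotone and conserves mass, a principle due to Crandall and Tartar [4]. A related Lipschitz property appears in [10, Claim 5.7].
- Repairing a random sample at exponentially decaying cost goes back to Chazelle and Friedman [3].
- Räcke's trees [14] have been applied to stochastic multicut before, for example in [1].

## 2. MODEL AND NOTATION

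Let $G=(V,E)$ be a simple undirected graph with $n$ vertices and costs $c_e>0$. A *client* is a pair of distinct vertices. An edge set $F$ *serves* the client if the pair is disconnected in $(V,E\setminus F)$. In MULTICUT the pairs are arbitrary. In MINIMUM CUT every pair contains a fixed root $r$, and we identify the client $\{t,r\}$ with the terminal $t$.

Information is described by a finite rooted *scenario tree* $\mathcal T$. A node $v$ is a history. It is reached with probability $\Pr[v]>0$, and there every edge $e$ has price $\lambda_v c_e$. The *weight* of $v$ is $w_v=\Pr[v]\lambda_v$. Until Section 6 the weights may be arbitrary positive numbers. We write $u\preceq v$ if $u$ is an ancestor of $v$ or equal to it, and $u\prec v$ if also $u\ne v$. The number of stages $k$ is the largest number of nodes on a root-to-leaf path.

Each leaf $\omega$ has a client set $S_\omega$. A *plan* chooses $F_v\subseteq E$ for every node $v$, so that $\bigcup_{v\preceq\omega}F_v$ serves $S_\omega$ for every leaf $\omega$. Its cost is
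$$\sum_v w_v\,c(F_v),$$
and $\mathsf{OPT}$ is the least cost of a plan. The model of [10] has a root of price 1 whose children are leaves of price $\sigma$.

Our algorithms always output feasible plans, and their ratios bound the expected cost.

### 2.1 Schedules

A *schedule* is a vector $y\in[0,1]^{\mathcal T}$. It *covers* a leaf $\omega$ if $\sum_{v\preceq\omega}y_v\ge1$. A node set $X$ covers $\omega$ if it contains some $v\preceq\omega$. We write
$$\|y\|=\sum_v w_v|y_v|,\qquad w(X)=\sum_{v\in X}w_v,\qquad (x)_+=\max\{x,0\}.$$
The symbol $\triangle$ denotes symmetric difference.

## 3. APPROXIMATION VIA STABLE STOPPING

This section concerns only the weighted tree $\mathcal T$.

### 3.1 Algorithm: Balance and Stop

We want to round schedules to node sets so that nearby schedules give nearby sets. The obvious rule draws one uniform threshold and stops when the cumulative sum passes it. This rule is unstable. On a path of $k$ nodes of weight 1, put $1/k$ on each node, and then add $\varepsilon<1/k$ at the root. The stopping node changes with probability $(k-1)\varepsilon$.

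Fresh randomness at each node avoids this example. However, a change at $v$ still alters every stopping probability below $v$, and those nodes may carry far more weight than $v$. We therefore first limit the mass that can be waiting below any node.

**Algorithm Balance-and-Stop$(y)$**

1. *Balance.* From the leaves upward, compute
$$L_v=w_vy_v+\sum_{u\text{ child of }v}M_u,\qquad M_v=\min\{L_v,2w_v\},$$
$$h_v=\begin{cases}0&\text{if }L_v\le 2w_v,\\[2pt] 1-\dfrac{w_v}{L_v-w_v}&\text{otherwise,}\end{cases}\qquad z_v=h_v+(1-h_v)y_v .$$
2. *Set probabilities.* Let
$$a_v=\Big(1-\sum_{s\prec v}z_s\Big)_+,\qquad b_v=(a_v-z_v)_+,\qquad \varphi_v=(b_v/a_v)^4,$$
with $\varphi_v=0$ if $a_v=0$.
3. *Stop.* Let the numbers $\tau_v$ be independent and uniform in $(0,1]$. Node $v$ *passes* if $\tau_v\le\varphi_v$. Output the set $R(y)$ of nodes that do not pass, but all of whose proper ancestors pass.

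When several schedules are rounded, they all use the same numbers $\tau_v$.

**Theorem 3.1** *The following hold for every weighted tree.*

*(a) To each set $A$ of leaves one can assign a schedule $\mu^A$ covering every leaf of $A$, with $\mu^\emptyset=0$, so that*
$$\|\mu^A-\mu^{A'}\|\le 8\,w(X)$$
*whenever the node set $X$ covers every leaf of $A\triangle A'$.*

*(b) We have $R(0)=\emptyset$, and $R(y)$ covers every leaf that $y$ covers. For all schedules $y,y'$,*
$$\mathbf E\big[w(R(y)\triangle R(y'))\big]\le 360\,\|y-y'\|.$$

The rest of the section proves this theorem. Primes always denote the quantities computed from the second input.

### 3.2 Balancing

The number $h_v$ is chosen so that
$$h_vw_v+(1-h_v)L_v=M_v. \tag{3.1}$$

**Lemma 3.2** *The map $y\mapsto z$ of Step 1 has the following properties.*

*(i) It is coordinatewise nondecreasing, sends $0$ to $0$, and satisfies $y\le z\le1$.*

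*(ii) For every node $v$,* $\displaystyle\sum_{u\succeq v}w_uz_u\prod_{v\preceq s\prec u}(1-z_s)\le 2w_v$.

*(iii)* $\|z-z'\|\le2\|y-y'\|$.

PROOF. The numbers $M_v$ and $h_v\in[0,1)$ are nondecreasing functions of $L_v$, and $1-z_v=(1-h_v)(1-y_v)$. This gives (i).

Let $B_v$ be the sum in (ii). We show $B_v\le M_v$ by induction from the leaves. Using $1-z_v\le1-h_v$ and (3.1),
$$B_v=w_vz_v+(1-z_v)\sum_{u\text{ child of }v}B_u\le h_vw_v+(1-h_v)L_v=M_v .$$

For (iii), regard $M_v$ and $w_vh_v$ as continuous functions of $L_v$. Below $2w_v$ their slopes are $1$ and $0$. Above $2w_v$ their slopes are $0$ and $w_v^2/(L_v-w_v)^2\le1$. Hence
$$w_v|h_v-h'_v|+|M_v-M'_v|\le|L_v-L'_v|\le w_v|y_v-y'_v|+\sum_{u\text{ child of }v}|M_u-M'_u|.$$
Summing over $v$ and cancelling gives $\|h-h'\|\le\|y-y'\|$. Finally, $|z_v-z'_v|\le|h_v-h'_v|+|y_v-y'_v|$. □

### 3.3 From sets of leaves to schedules

**Proof of Theorem 3.1(a):** Apply Step 1 to the indicator vector $y$ of $A$. Then $z_v=y_v$ at leaves and $z_v=h_v$ at internal nodes. Define
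$$\mu^A_v=z_v\prod_{s\prec v}(1-z_s).$$
Clearly $\mu^\emptyset=0$. If $\omega\in A$, then $z_\omega=1$, so $\sum_{v\preceq\omega}\mu^A_v=1-\prod_{v\preceq\omega}(1-z_v)=1$.

Let $\nu_v$ be the vector on the subtree of $v$ defined by the same formula, with the product starting at $v$. For an internal node $v$, let $N_v$ be the concatenation of the vectors $\nu_u$ of its children. Then $\nu_v$ consists of the entry $h_v$ followed by $(1-h_v)N_v$. By (3.1) and induction, $\|N_v\|=L_v$ and $\|\nu_v\|=M_v$.

We compare $A$ and $A'$ through the potential
$$\Phi_v=\|\nu_v-\nu'_v\|+3|M_v-M'_v|.$$
It vanishes at leaves outside $A\triangle A'$. At every node,
$$\Phi_v\le M_v+M'_v+3|M_v-M'_v|\le4\max\{M_v,M'_v\}\le8w_v. \tag{3.2}$$

**Claim 3.3** *If $v$ is internal, then $\Phi_v\le\sum_{u\text{ child of }v}\Phi_u$.*

PROOF. Drop the subscript $v$ and assume $L\ge L'$, so that $h\ge h'$ and $M\ge M'$. By the triangle inequality,
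$$\|\nu-\nu'\|\le\|N-N'\|+(h-h')(w+L').$$
We show that
$$(h-h')(w+L')\le3\big[(L-L')-(M-M')\big]. \tag{3.3}$$
If $L\le2w$, both sides are zero. Otherwise put $\widehat L=\max\{L',2w\}$. The right side of (3.3) is then $3(L-\widehat L)$. On the left,
$$h-h'=\frac{w}{\widehat L-w}-\frac{w}{L-w}=\frac{w(L-\widehat L)}{(L-w)(\widehat L-w)}\le\frac{L-\widehat L}{\widehat L-w},$$
and $w+L'\le w+\widehat L\le3(\widehat L-w)$. This proves (3.3).

It follows that $\Phi_v\le\|N-N'\|+3(L-L')$. Since $L$ and $L'$ are the sums of $M_u$ and $M'_u$ over the children, this is at most $\sum_u\Phi_u$. □

Apply the claim repeatedly from the root, stopping at leaves and at nodes of $X$. A leaf that is reached without meeting $X$ lies outside $A\triangle A'$ and contributes zero. By (3.2), $\|\mu^A-\mu^{A'}\|\le\Phi_{\rm root}\le8w(X)$. ■

### 3.4 From schedules to stopping times

**Proof of Theorem 3.1(b):** If $y=0$, every node passes. If $y$ covers $\omega$, then so does $z$. In that case $b_\omega=0$, the leaf $\omega$ does not pass, and $R(y)$ covers it.

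We record two facts. First, by telescoping, all proper ancestors of $u$ pass with probability $a_u^4$. Thus
$$\Pr[u\in R(y)]=a_u^4-b_u^4\le4a_u^3z_u. \tag{3.4}$$
Second, $b_s\le a_s(1-z_s)$ because $a_s\le1$. Hence $a_u\le a_v\prod_{v\preceq s\prec u}(1-z_s)$ for $u\succeq v$, and Lemma 3.2(ii) gives
$$\sum_{u\succeq v}w_ua_uz_u\le2a_vw_v. \tag{3.5}$$

Call $v$ a *fork* if its proper ancestors pass for both $y$ and $y'$, and $v$ passes for exactly one of them. Every node of $R(y)\triangle R(y')$ lies in the subtree of a fork, namely the first node on its path at which the two runs disagree.

Fix a node $v$ that is a fork with positive probability. By symmetry assume $\varphi_v>\varphi'_v$, so that at a fork $v$ passes for $y$ only. Drop the subscript $v$, and put
$$m=\min\{a,a'\}>0,\qquad \rho=b/a,\qquad \rho'=b'/a'<\rho .$$

**Cost of a fork:** Given that $v$ is a fork, $R(y')$ meets the subtree of $v$ in $v$ alone. The numbers $\tau_u$ for $u\succ v$ are unaffected by this conditioning, and $a_u\le b$ for these nodes. By (3.4) and (3.5), the conditional expected weight of $R(y)$ in the subtree is at most
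$$\frac1{b^4}\sum_{u\succ v}4w_ua_u^3z_u\le\frac4{b^2}\cdot2aw .$$
Since $a/b^2\ge1$, the fork costs at most $9aw/b^2=9w/(a\rho^2)$ in expectation.

**Probability of a fork:** This probability is at most $m^4(\rho^4-\rho'^4)\le4m^4\rho^3(\rho-\rho')$. Because $b>0$ we have $\rho=1-z/a$, and also $\rho'\ge1-z'/a'$. Therefore
$$\rho-\rho'\le\frac{z'}{a'}-\frac za\le\frac{|z-z'|}{a'}+\frac{z\,|a-a'|}{aa'}. \tag{3.6}$$

Multiply the cost by the probability, and use $m^4\le aa'$ and $m^4\le a^3a'$. Node $v$ contributes at most
$$36\,w\,\frac{m^4}{a}(\rho-\rho')\le36\,w\big(|z-z'|+az\,|a-a'|\big).$$

Now $|a_v-a'_v|\le\sum_{s\prec v}|z_s-z'_s|$. Summing over $v$, allowing either direction of disagreement, and applying (3.5) to both schedules gives
$$\begin{aligned}\mathbf E\big[w(R(y)\triangle R(y'))\big]&\le36\|z-z'\|+36\sum_s|z_s-z'_s|\sum_{v\succ s}w_v(a_vz_v+a'_vz'_v)\\&\le180\,\|z-z'\|.\end{aligned}$$
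Lemma 3.2(iii) completes the proof. ■

## 4. STOCHASTIC MINIMUM CUT

**Theorem 4.1** *STOCHASTIC MINIMUM CUT on an explicit scenario tree of any depth has a randomized polynomial-time $2880$-approximation algorithm.*

PROOF. Give every vertex $p$ a schedule $y^p$, and solve
$$\min\sum_{pq\in E}c_{pq}\|y^p-y^q\|\quad\text{subject to}\quad y^r=0,\quad y^t\text{ covers }\omega\ \text{ for all }\omega\text{ and }t\in S_\omega. \tag{4.1}$$
This is a linear program of polynomial size. Let $\mathsf{LP}$ be its value.

**Value of the program:** Fix an optimal plan $(F^*_v)$. Let $A_p$ be the set of leaves at which this plan has separated $p$ from $r$, and put $y^p=\mu^{A_p}$. Since $A_r=\emptyset$, and $\omega\in A_t$ whenever $t\in S_\omega$, these schedules are feasible.

Consider an edge $pq$. At any leaf of $A_p\triangle A_q$, exactly one of its ends is connected to $r$, so the edge has been bought. Thus $\{v:pq\in F^*_v\}$ covers $A_p\triangle A_q$. By Theorem 3.1(a),
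$$\mathsf{LP}\le8\sum_{e}c_e\sum_{v:\,e\in F^*_v}w_v=8\,\mathsf{OPT}.$$

**Rounding:** Round an optimal solution of (4.1), and let $U_v=\{p:v\in R(y^p)\}$. At node $v$, buy all edges with exactly one end in $U_v$.

No set $U_v$ contains $r$, and every $t\in S_\omega$ lies in $U_v$ for some $v\preceq\omega$. So the plan is feasible. The edge $pq$ is bought exactly at the nodes of $R(y^p)\triangle R(y^q)$. By Theorem 3.1(b), the expected cost is at most $360\,\mathsf{LP}\le2880\,\mathsf{OPT}$. □

**Remark 4.2** In this plan every terminal is separated by the purchases of a single stage. The freedom to assemble a cut over many stages is therefore worth at most a constant factor.

## 5. OTHER APPLICATIONS

**Theorem 5.1** *On an explicit scenario tree of any depth, STOCHASTIC MULTICUT has a randomized polynomial-time $O(1)$-approximation if $G$ is a forest, and an $O(\log n)$-approximation in general.*

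Here we use the standard relaxation. It chooses lengths $x^v\in[0,1]^E$ to minimize $\sum_vw_v\,(c\cdot x^v)$. For every leaf $\omega$, each pair of $S_\omega$ must be at distance at least 1 under $\sum_{v\preceq\omega}x^v$. This program can be solved in polynomial time, and its value is at most $\mathsf{OPT}$.

Theorem 5.1 follows by running the algorithm of the next theorem along the realized path of $\mathcal T$.

**Theorem 5.2** *Let vectors $x^1,x^2,\ldots\in\mathbb R^E_{\ge0}$ arrive online, independently of the algorithm's coins. A polynomial-time algorithm can choose $F_i\subseteq E$ on seeing $x^i$ so that*

*(i) $F_1\cup\dots\cup F_i$ separates every pair at distance at least 1 under $x^1+\dots+x^i$, and*

*(ii) $\mathbf E[c(F_i)]\le\alpha\,(c\cdot x^i)$ for each $i$.*

*Here $\alpha=O(1)$ for forests and $\alpha=O(\log n)$ in general.*

The bound (ii) must hold for each step separately. A bound on the total would allow fractional purchases at cheap stages to pay for integral ones at expensive stages.

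Connected components can be treated separately, so assume $G$ is connected.

### 5.1 Multicut on trees

Root the tree $G$. A path is *vertical* if it runs from a vertex to one of its descendants. It is *open* if none of its edges has been bought.

The edges of $G$ form a rooted forest under the ancestor order. Give edge $e$ the weight $c_e$. We apply the balancing map of Section 3 to each tree of this forest. For $j\ge0$ put
$$\theta_j=1-2^{-j},\qquad\gamma_j=3(j+1)2^{j+2}.$$

**Algorithm Tree-Round (step $i$)**

1. Let $z^i$ be the balanced version of $\min\{1,x^1+\dots+x^i\}$. Use the edge lengths $\ell^i=2z^i$, with $\ell^0=0$.
2. For levels $j=0,1,2,\ldots$ in order, each edge $e$ *fires* independently with probability $\min\{1,\gamma_j(\ell^i_e-\ell^{i-1}_e)\}$.
3. When $e$ fires at level $j$, buy a cheapest edge set meeting every open vertical path that contains $e$ and has $\ell^i$-length at least $\theta_j$.

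Step 3 takes polynomial time, since the incidence matrix of vertical paths and edges is totally unimodular. After polynomially many levels, every edge that grew fires with probability 1. Later levels buy nothing and need not be run.

By Lemma 3.2(i) and (iii), lengths never decrease, and
$$c\cdot(\ell^i-\ell^{i-1})\le4\,(c\cdot x^i). \tag{5.1}$$
Say that an edge $g$ below $e$ is *near* $e$ if their upper ends are at $\ell^i$-distance less than 1. For such $g$, the product in Lemma 3.2(ii) is at least $1-\sum_{e\preceq s\prec g}z^i_s\ge1/2$. Hence
$$\sum_{g\text{ near }e}c_g\,\ell^i_g\le8c_e. \tag{5.2}$$

**Feasibility:** A path of cumulative $x$-length at least 1 contains a vertical path of $x$-length at least $1/2$. This vertical path has $\ell$-length at least 1. In the first step at which its $\ell$-length reaches 1, one of its edges grows. That edge fires with certainty at some level, and afterwards the path is not open.

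**Cost:** We need two claims.

**Claim 5.3** *Let $j\ge1$, and let $Q$ be a vertical path with $\ell^i(Q)\ge\theta_{j-1}+2^{-j-1}$. Then $Q$ is open after level $j-1$ of step $i$ with probability at most $\exp(-3j)$.*

PROOF. Let $i_0\ge1$ be the first step with $\ell^{i_0}(Q)\ge\theta_{j-1}$. If an edge of $Q$ fires at level $j-1$ in any of the steps $i_0,\ldots,i$, then $Q$ is no longer open. During these steps the length of $Q$ grows by at least $2^{-j-1}$. So the probability of no such firing is at most $\exp(-\gamma_{j-1}2^{-j-1})=\exp(-3j)$. □

**Claim 5.4** *Given that $e$ fires at level $j\ge1$ of step $i$, the expected cost of the resulting purchase is at most $288\cdot4^j\exp(-3j)\,c_e$.*

PROOF. We exhibit a cheap set meeting all the required paths that are open after level $j-1$. Purchases made since then can only help. The state after level $j-1$ is independent of this firing.

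Let $D(p)$ be the $\ell^i$-distance from the root to $p$. Write $g^+$ and $g^-$ for the upper and lower ends of an edge $g$. Put $\Delta=2^{-j-2}$. For $s=0,1,\ldots,1/\Delta$, let $p_s$ be the lowest ancestor of $e^+$, possibly $e^+$ itself, with $D(e^+)-D(p_s)\ge s\Delta$, if there is one.

Draw $\xi$ uniformly from $[\theta_j-2\Delta,\ \theta_j-\Delta]$. Call $(s,g)$ a *candidate* if either

- $g=e$ and $\xi\le D(e^-)-D(p_s)$, or
- $g$ lies below $e$ and $D(g^+)-D(p_s)<\xi\le D(g^-)-D(p_s)$.

Let $Q_{s,g}$ be the path from $p_s$ to $g^-$. Select the edge $g$ for every candidate whose path $Q_{s,g}$ is open.

To see that this suffices, let $P$ be an open vertical path through $e$ of length at least $\theta_j$, with upper end $p$. Put
$$s=\min\big\{\lfloor(D(e^+)-D(p))/\Delta\rfloor,\ 1/\Delta\big\}.$$
Then $p_s$ lies on $P$, and the part of $P$ below $p_s$ has length at least $\theta_j-\Delta\ge\xi$. Let $g$ be the first edge of $P$, at or after $e$, with $D(g^-)-D(p_s)\ge\xi$. Then $(s,g)$ is a candidate, and $Q_{s,g}\subseteq P$ is open. So $g$ is selected.

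Every candidate path has length at least $\theta_j-2\Delta=\theta_{j-1}+2^{-j-1}$. By Claim 5.3 it is open with probability at most $\exp(-3j)$. For fixed $s$, an edge $g\ne e$ forms a candidate only if it is near $e$, and then with probability at most $\ell^i_g/\Delta$. By (5.2), the expected cost of the selected edges is at most
$$\exp(-3j)\Big(\frac1\Delta+1\Big)\Big(c_e+\frac{8c_e}\Delta\Big)\le\frac{18}{\Delta^2}\exp(-3j)\,c_e=288\cdot4^j\exp(-3j)\,c_e.\qquad\square$$

A firing of $e$ at level 0 costs at most $c_e$. Summing over edges and levels,
$$\mathbf E[c(F_i)]\le c\cdot(\ell^i-\ell^{i-1})\,\Big(12+3456\sum_{j\ge1}(j+1)\big(8\exp(-3)\big)^j\Big).$$
The series converges because $8\exp(-3)<0.4$. Together with (5.1), this proves Theorem 5.2 for trees. ■

### 5.2 Multicut in general graphs

We use the following theorem.

**Theorem 5.5 (Räcke [14])** *For every connected graph $G$ with costs $c$, one can compute in polynomial time a distribution on trees $T$ with leaf set $V$ that has the following properties. The nodes of $T$ are mapped to vertices of $G$, with each leaf mapped to itself. Each edge $f$ of $T$ is mapped to a path $P_f$ in $G$ between the images of its ends. If $c_T(f)$ is the cost of the cut of $G$ induced by $f$, then for every $e\in E$,*
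$$\mathbf E_T\Big[\sum_{f:\,e\in P_f}c_T(f)\Big]\le O(\log n)\,c_e .$$

Sample $T$ once. In step $i$, give each tree edge $f$ the increment $x^i(P_f)$, and run Tree-Round with costs $c_T$. Whenever it buys $f$, buy the cut of $G$ induced by $f$.

Distances between leaves of $T$ are at least the corresponding distances in $G$, so (i) holds. The expected cost of step $i$ is at most
$$O(1)\cdot\mathbf E_T\Big[\sum_fc_T(f)\,x^i(P_f)\Big]\le O(\log n)\,(c\cdot x^i).$$
This completes the proofs of Theorems 5.2 and 5.1. ■

## 6. SAMPLING ACCESS

Now suppose that $\mathcal T$ is implicit and all prices $\lambda_v$ lie in $[1,\sigma]$, for a known $\sigma\ge2$. Given any real or simulated node, an oracle returns a random child drawn from the conditional distribution. Each node reveals its price, and each leaf reveals its clients. We never buy an edge twice, so every run costs at most $\sigma\,c(E)$.

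**Theorem 6.1** *Let $\alpha$ be the ratio of Theorem 4.1 or Theorem 5.1. For every fixed $k$, the corresponding $k$-stage problem has a $4(\alpha+3)$-approximation with this oracle, running in time polynomial in the input size and $\sigma$.*

### 6.1 An additive guarantee

The first part of the next proof is the standard nested sample-average argument; compare [15, 17].

**Lemma 6.2** *For fixed $k$ and any $\varepsilon>0$, one can achieve expected cost at most $\alpha\,\mathsf{OPT}+\varepsilon\,c(E)$, in time polynomial in the input size, $\sigma$ and $1/\varepsilon$.*

PROOF. Put $C=\sigma\,c(E)$, and let $\eta>0$.

**A fractional policy:** Both of our linear programs are dynamic programs. The state $s$ is the sum of the vectors chosen at earlier nodes, truncated at 1. It has one coordinate per vertex in (4.1), and one per edge for MULTICUT. Let $J_v(s)$ be the optimal conditional fractional cost from $v$ on, and let $H_v=\mathbf E[J_u]$ for a random child $u$ of $v$. At an internal node,
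$$J_v(s)=\min_y\big\{\lambda_v\operatorname{cost}(y)+H_v(\min\{1,s+y\})\big\}.$$
Here $\operatorname{cost}(y)$ is $\sum_{pq}c_{pq}|y_p-y_q|$ with $y_r=0$, or $c\cdot y$, respectively.

At a leaf, a deficit of $\eta$ in the state is repaired by adding $\eta$ to all coordinates other than that of $r$, and truncating at 1. This costs at most $\eta C$. It follows that every $J_v$ takes values in $[0,C]$ and is $C$-Lipschitz in the maximum norm.

Replace each expectation in the recursion by an average over $N$ sampled children, and call the result $\widehat H_v$. Minimizing with $\widehat H_v$ is a linear program on a sampled tree of at most $kN^k$ nodes. Take $N=\mathrm{poly}(n,1/\eta)$. By Hoeffding's inequality and a union bound over a grid of mesh $\eta/4$, the average of $N$ sampled functions $J_u$ has expected uniform distance at most $\eta C$ from $H_v$. These errors add over the levels, so
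$$\mathbf E\|\widehat H_v-H_v\|_\infty\le k\eta C .$$

At each real node, draw fresh samples and minimize using $\widehat H_v$. At the leaf, solve exactly. Each stage loses at most $2k\eta C$ in expectation. The resulting fractional policy is feasible, and its expected cost exceeds the optimum of the program by at most $2k^2\eta C$.

For MULTICUT, we pass this policy to Theorem 5.2 and are done.

**Rounding for MINIMUM CUT:** Condition on the samples drawn at the root. Enlarge $\mathcal T$ so that each node also records the samples drawn by the policy so far. The policy is then a solution of (4.1) on a tree whose children can be sampled in polynomial time.

Rounding needs $z^p_v$ only along the realized path. For fixed $y_v$, the number $z_v$ is a 1-Lipschitz function of $g_v=L_v/w_v$, and
$$g_v=y_v+\mathbf E_u\big[(\lambda_u/\lambda_v)\min\{2,g_u\}\big].$$
Nested sampling with $N'$ children per node estimates $g_v$ with expected error at most $2k\sigma^k/\sqrt{N'}$. This is at most $\eta$ for polynomial $N'$. The resulting estimates $\widehat z$ satisfy $y\le\widehat z\le1$ and vanish for the vertex $r$. So the plan obtained from them is feasible.

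Couple this run with the exact run by using the same numbers $\tau_v$. By (3.6), a given vertex has a fork at $v$ with probability at most $4\sum_{s\preceq v}|\widehat z_s-z_s|$. Hence the two runs differ with probability at most $4nk^2\eta$. The expected cost is at most
$$360\,(\mathsf{LP}+2k^2\eta C)+4nk^2\eta C .$$
Since $\mathsf{LP}\le8\,\mathsf{OPT}$, a polynomially small $\eta$ proves the lemma. □

### 6.2 Removing the additive error

**Proof of Theorem 6.1:** We first make the range of costs polynomial, and then handle rare demand.

**Separating scales:** Put $B=2\sigma n^2$. A client has *class* $i$ if the minimum cut separating it has cost in $(B^{i-1},B^i]$. Clients that are already disconnected can be ignored. Obtain $G_i$ by contracting the edges of cost above $B^{i+1}$ and deleting those of cost at most $B^{i-2}$. No class-$i$ pair is identified, and forests remain forests. Let $\mathsf{OPT}_i$ be the optimum for the class-$i$ clients in $G_i$.

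We claim that $\sum_i\mathsf{OPT}_i\le4\,\mathsf{OPT}$. To obtain a plan for class $i$, follow an optimal plan on the edges of $G_i$ until it buys an edge of cost above $B^{i+1}$. At that moment separate all possible class-$i$ clients, at cost at most $n^2B^i$, and stop. An edge $e$ belongs to at most three of the graphs $G_i$. The stops that it triggers cost at most $\sum_{i:\,B^{i+1}<c_e}n^2B^i\le c_e$. This proves the claim.

The edges deleted in forming $G_i$ have total cost at most $B^{i-1}/(2\sigma)$. So serving any class-$i$ client in $G_i$ costs at least $B^{i-1}/2$. Whenever a class-$i$ client appears, we buy all the deleted edges at the leaf. This has expected cost at most $\mathsf{OPT}_i$, and it turns a plan for $G_i$ into one for $G$.

It remains to achieve ratio $\alpha+2$ for one class. After rescaling, serving any client costs at least 1, and $c(E)\le K:=2n^2B^2$.

**Waiting until demand is likely:** Let $\pi_v$ be the conditional probability at $v$ that some client appears. Then $\mathsf{OPT}\ge\pi_{\rm root}$. We may assume that the optimal plan buys nothing at nodes with $\pi_v\le1/\sigma$. Indeed, such a purchase can be moved to the leaves below that have clients, without raising the cost.

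At each real node, sample $N$ leaves below it. If at least $j=\lceil N/(2\sigma)\rceil$ of them have a client, *start* the algorithm of Lemma 6.2 on the subtree, with additive error $1/(8\sigma)$, and stop testing. Before starting, buy nothing. At a leaf the test is exact, so the plan is feasible.

A test can be *wrong* in two ways.

- It fails to start although $\pi_v>1/\sigma$. By the Chernoff bound this has probability at most $\exp(-N/(8\sigma))$.
- It starts although $\pi_v<1/(8\sigma)$. This has probability at most $(2\mathrm e\sigma\pi_v)^j\le2\mathrm e\sigma\pi_v(\mathrm e/4)^{j-1}$.

For polynomial $N$, each bound is at most $\pi_v/(k\sigma K)$ in its case. So some test on the real path is wrong with probability at most $\pi_{\rm root}/(\sigma K)$. Such runs contribute at most $\pi_{\rm root}\le\mathsf{OPT}$ to the expected cost.

Suppose instead that we start at $v$ and no test was wrong. The optimal plan has bought nothing before $v$, so its restriction to the subtree is feasible. Its conditional cost $Z_v$ is at least $\pi_v\ge1/(8\sigma)$. Our conditional expected cost is therefore at most $\alpha Z_v+1/(8\sigma)\le(\alpha+1)Z_v$. Averaging over the starting node gives at most $(\alpha+1)\mathsf{OPT}$.

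Thus class $i$ costs at most $(\alpha+3)\mathsf{OPT}_i$ in all, and summing over the classes proves the theorem. ■

## 7. REFERENCES

[1] M. Adamczyk, F. Grandoni, S. Leonardi, and M. Włodarczyk. When the optimum is also blind: a new perspective on universal optimization. In *ICALP*, 2017.

[2] J. Byrka and A. Srinivasan. Approximation algorithms for stochastic and risk-averse optimization. *SIAM J. Discrete Math.*, 32(1):44–63, 2018.

[3] B. Chazelle and J. Friedman. A deterministic view of random sampling and its use in geometry. *Combinatorica*, 10(3), 1990.

[4] M. G. Crandall and L. Tartar. Some relations between nonexpansive and order preserving mappings. *Proc. Amer. Math. Soc.*, 78(3), 1980.

[5] K. Dhamdhere, V. Goyal, R. Ravi, and M. Singh. How to pay, come what may: approximation algorithms for demand-robust covering problems. In *FOCS*, 2005.

[6] N. Garg, V. V. Vazirani, and M. Yannakakis. Approximate max-flow min-(multi)cut theorems and their applications. *SIAM J. Comput.*, 25(2), 1996.

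[7] N. Garg, V. V. Vazirani, and M. Yannakakis. Primal-dual approximation algorithms for integral flow and multicut in trees. *Algorithmica*, 18(1), 1997.

[8] D. Golovin, V. Goyal, V. Polishchuk, R. Ravi, and M. Sysikaski. Improved approximations for two-stage min-cut and shortest path problems under uncertainty. *Math. Program.*, 149, 2015.

[9] A. Gupta, V. Nagarajan, and V. V. Vazirani. Thrifty algorithms for multistage robust optimization. In *IPCO*, 2013.

[10] A. Gupta, M. Pál, R. Ravi, and A. Sinha. Boosted sampling: approximation algorithms for stochastic optimization. In *STOC*, 2004.

[11] A. Gupta, M. Pál, R. Ravi, and A. Sinha. Sampling and cost-sharing: approximation algorithms for stochastic optimization problems. *SIAM J. Comput.*, 40(5), 2011.

[12] A. Hayrapetyan, C. Swamy, and É. Tardos. Network design for information networks. In *SODA*, 2005.

[13] J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships: metric labeling and Markov random fields. *J. ACM*, 49(5), 2002.

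[14] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. In *STOC*, 2008.

[15] A. Shapiro. On complexity of multistage stochastic programs. *Oper. Res. Lett.*, 34(1), 2006.

[16] C. Swamy and D. B. Shmoys. Approximation algorithms for 2-stage stochastic optimization problems. *ACM SIGACT News*, 37(1), 2006.

[17] C. Swamy and D. B. Shmoys. Sampling-based approximation algorithms for multistage stochastic optimization. *SIAM J. Comput.*, 41(4), 2012.
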